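# Laplace approximation at negative temperature and efficient inference with proportionally many nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a nuisance parameter of effective dimension $p$ by maximization, or by a Gaussian approximation at the mode, can misplace the target by more than its standard error once $p^2\gtrsim n$. We show that for analytic models this barrier can be moved to $p\le cn$. The first result bounds the Laplace series uniformly in the order and the dimension. It gives the marginal posterior with error $e^{-cn}$, and it allows the series to be evaluated at temperature $-1$. In an exponential family this evaluation yields a likelihood for the target alone, which obeys Wilks' theorem with error $O(n^{-1/2})$ for all $p\le cn$. No density, sparsity or random design is assumed. We construct a prior whose marginal posterior is this likelihood, and deduce the exact asymptotic minimax bound for the target. When $p\asymp n$, this bound can be strictly larger than the Cramér–Rao bound.

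*AMS Subject Classification:* Primary 62F12, 62F15. Secondary 62F25, 41A60.

## 1 Introduction

Let $\mathcal L(\theta,\eta)$ be a log-likelihood for sample size $n$, with a low dimensional target $\theta$ and a high dimensional nuisance parameter $\eta$. For a temperature $t>0$ consider

$$
t\log\int e^{\mathcal L(\theta,\eta)/t}\,d\eta .
$$

Up to a constant, Laplace's method expands this function as

$$
\ell_t(\theta)=\mathcal L(\theta,\hat\eta_\theta)-\frac t2\log\det\{-\nabla^2_{\eta\eta}\mathcal L(\theta,\hat\eta_\theta)\}+t^2(\cdots)+\cdots, \tag{1.1}
$$

where $\hat\eta_\theta$ maximizes $\mathcal L(\theta,\cdot)$. The value $t=1$ corresponds to the marginal posterior, and $t=0$ to the profile likelihood. The integral has no meaning at $t=-1$, but the series does. In a smooth exponential family of fixed dimension it is then the saddlepoint expansion of the conditional likelihood.

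This paper shows that the truncated series remains accurate at both $t=1$ and $t=-1$ when the nuisance dimension is proportional to $n$.

#### Motivation 1: the marginal posterior

Spokoiny (2023) asked how large the nuisance dimension may be if only the marginal of $\theta$ is wanted. He obtained a Gaussian approximation at the mode for $p^2\ll n$ and a Gaussian mixture for $p\ll n$. The mixing law is again a high dimensional integral.

Katsevich and Spokoiny (2025) reach $p^2\ll n$ for the whole posterior. Katsevich and Katsevich (2026) justify the expansions anticipated by Shun and McCullagh (1995). They approximate posterior means with error $C_L(p/n)^L$ for each fixed order $L$, assuming only finite smoothness. To locate a marginal one needs error $o(n^{-1/2})$. A fixed order therefore covers $p\ll n^{1-1/(2L)}$, and the case $p\asymp n$ requires control of $C_L$.

#### Motivation 2: confidence sets

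Spokoiny (2023) left frequentist validity aside. In exponential families, the maximum likelihood estimator of one coordinate needs $p^2\ll n$ in general (Portnoy, 1988). Andresen and Spokoiny (2014) and Panov and Spokoiny (2015) study related critical dimensions. Sartori (2003) and Tang and Reid (2020) study modified profile likelihoods in growing dimension.

Bias correction extends the range. The jackknife reaches $p\ll n^{2/3}$ up to logarithms (Lin et al., 2024). Higher order corrections reach $p\le n^\alpha$ with $\alpha<1$ (Koltchinskii, 2022) and $p\log^2n\ll n$ (Chang and Kuchibhotla, 2026). In these results the limiting variance is the classical one.

For $p\asymp n$, the results we know concern exactly solvable models or random designs; see Sur, Chen and Candès (2019) and Sáenz and Sur (2026). We know of no Wilks theorem or efficiency bound for general exponential families in this regime.

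#### Contribution

We assume that the model is analytic on a complex ball of fixed radius, and that $p\le cn$ for a small constant $c$.

1. The remainder of the Laplace series after $L$ terms is at most $\{C(p+L)/n\}^L$, with one constant $C$ for all $L$ (Theorem 2.1).
2. In an exponential family, $\ell_{-1}$ has an exponentially small score bias and satisfies Wilks' theorem (Theorem 3.2). Discrete and singular families are included, although exact conditioning may be degenerate there.
3. There is a prior whose marginal posterior is proportional to $e^{\ell_{-1}}$, up to an exponentially small error (Theorem 3.3).
4. The maximizer of $\ell_{-1}$ is asymptotically minimax, with the exact constant (Theorem 3.4).

The ball may be taken in any norm, and $p$ is the squared expected norm of a Gaussian vector. With the spectral norm, the results cover matrix models with order $n^2$ nuisance parameters.

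Several ingredients are classical.

- The first two terms of (1.1) are those of Tierney and Kadane (1986) at $t=1$, and of Barndorff-Nielsen and Cox (1979) at $t=-1$. Appendix B rests on the saddlepoint method of Daniels (1954).
- Generating a perturbation series by a Langevin equation, possibly complex, is due to Parisi and Wu (1981) and Parisi (1983).
- Extrapolation to a negative noise level is the idea behind SIMEX (Cook and Stefanski, 1994).
- For many independent strata, the optimality of conditioning was studied by Andersen (1970) and, through mixtures, by Lindsay (1983).

#### Organization of the paper

Section 2 treats the Laplace series and the marginal posterior. Section 3 treats exponential families and discusses the critical dimension. Appendix A proves a concentration bound. Appendix B collects identities in fixed dimension.

## 2 Laplace expansion of the marginal

### 2.1 Effective dimension

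Write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the bilinear scalar product. Fix a norm $\|\cdot\|\le|\cdot|$ on $\mathbb C^d$. The same symbol denotes the induced operator norm, and $B(r)$ is the open complex ball of radius $r$. An *effective dimension* is a number $p\ge1$ with

$$
\mathbb E\|\gamma\|\le K\sqrt p,\qquad \gamma\sim\mathcal N(0,I_d),
$$

where $K$ is a fixed constant. For the Euclidean norm one can take $p=d$. For $\|x\|=|Qx|$ one can take $p=1\vee\operatorname{tr}Q^\top Q$, which includes the Laplace effective dimension used by Spokoiny (2023). For square matrices with the spectral norm, $p$ is the number of rows.

We use the Poincaré, logarithmic Sobolev and Gaussian concentration inequalities for strongly log-concave laws without further comment; see Bakry, Gentil and Ledoux (2014).

### 2.2 A bound uniform in the order

**Theorem 2.1.** *Let $f$ and $\varphi$ be holomorphic on $B(r)$, with*

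$$
|\varphi|\le1,\qquad \|\nabla^2f-I\|\le\tfrac12,\qquad \|\nabla f(0)\|\le r/8 . \tag{2.1}
$$

*There are coefficients $a_k=a_k[f;\varphi]$ and a constant $C=C(r,K)$ with the following properties.*

*(i) $|a_k|\le\{C(p+k)\}^k$ for all $k\ge0$. If $f$ and $\varphi$ depend holomorphically on parameters, so does $a_k$.*

*(ii) Let $f$ be real for real arguments. Let $\mathbb E_\varepsilon$ refer to the density proportional to $e^{-f/\varepsilon}$ on $B(r)\cap\mathbb R^d$. Then for all $\varepsilon>0$ and $L\ge1$,*

$$
\Bigl|\mathbb E_\varepsilon\varphi-\sum_{k<L}a_k\varepsilon^k\Bigr|\le\{C(p+L)\varepsilon\}^L .
$$

By (ii), the $a_k$ are the usual Laplace coefficients. By duality, the theorem also holds for $\varphi$ with values in a finite dimensional normed space.

*Proof.* The map $g=\nabla f-\mathrm{id}$ is $\frac12$-Lipschitz. By the contraction principle, $\nabla f$ has a zero $x^*$ with $\|x^*\|\le r/4$, holomorphic in the parameters. Translate by $x^*$ and rescale. We may then assume that $g(0)=0$ and that the domain is a convex set between $B(1)$ and $B(2)$. This multiplies $\varepsilon$ by a constant.

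*Step 1: a flow with complex noise.* Let $b_u$ be a real Brownian motion. For $z\in\mathbb C$ consider

$$
dX_u=-\nabla f(X_u)\,du+z\sqrt2\,db_u,\qquad X_0=0 . \tag{2.2}
$$

Put $O_u=\sqrt2\int_0^ue^{v-u}db_v$ and $R_\tau=\sup_{u\le\tau}\|O_u\|$. Pathwise, (2.2) reads

$$
X_u=zO_u-\int_0^ue^{v-u}g(X_v)\,dv .
$$

For $2|z|R_\tau<1$, the solution exists on $[0,\tau]$, is holomorphic in $z$, and satisfies $\|X_u\|\le2|z|R_\tau$. By Gronwall's inequality, two solutions with the same noise approach each other at rate $e^{-u/2}$ while they stay in the domain.

Cauchy's inequality gives

$$
\varphi(X_\tau)=\sum_{j\ge0}c_j(\tau)z^j,\qquad |c_j(\tau)|\le(2R_\tau)^j . \tag{2.3}
$$

The symmetry $b\mapsto-b$ shows that $\mathbb Ec_j(\tau)=0$ for odd $j$.

Gaussian concentration gives $(\mathbb E\|\gamma\|^j)^{1/j}\le C\sqrt{p+j}$. Apply Doob's inequality to the martingale $e^uO_u$ on each unit interval. Summing moments of order $j\vee2\vee\log(1+\tau)$ over the intervals yields

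$$
(\mathbb ER_\tau^j)^{1/j}\le C\sqrt{p+j+\log(1+\tau)} . \tag{2.4}
$$

*Step 2: the coefficients.* Let $X'$ solve (2.2) with the same noise, started from $0$ at time $1$. Then $X'_{\tau+1}$ has the law of $X_\tau$. For $8|z|R_{\tau+1}<1$, both paths stay in $B(1/2)$, where $\varphi$ is $2$-Lipschitz. Hence $|\varphi(X_{\tau+1})-\varphi(X'_{\tau+1})|\le e^{-\tau/2}$. Cauchy's inequality now gives

$$
|\mathbb Ec_j(\tau+1)-\mathbb Ec_j(\tau)|\le e^{-\tau/2}\,\mathbb E(8R_{\tau+1})^j .
$$

Define $a_k=\lim\mathbb Ec_{2k}(\tau)$ along integers $\tau\to\infty$. We have $a_0=\varphi(0)$, and (2.4) gives for $k\ge1$

$$
|a_k-\mathbb Ec_{2k}(\tau)|\le e^{-\tau/4}\{C(p+k)\}^k . \tag{2.5}
$$

Since $c_{2k}(0)=0$, this proves the bound in (i). The convergence is uniform in the parameters, so holomorphy is preserved.

*Step 3: the remainder.* If $(p+L)\varepsilon$ exceeds a small constant, (ii) follows from (i) after enlarging $C$. Otherwise take $z=\sqrt\varepsilon$, $\tau=\lceil1/\varepsilon\rceil$ and $\Omega=\{16|z|R_\tau\le1\}$.

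By (2.3), the terms with $j\ge4L$ sum to at most $2(16|z|R_\tau)^{4L}$ in modulus on $\Omega$. The terms with $j<4L$ obey the same bound off $\Omega$. Together with Markov's inequality and (2.4), this gives

$$
\Bigl|\mathbb E[\varphi(X_\tau);\Omega]-\sum_{k<2L}\mathbb Ec_{2k}(\tau)z^{2k}\Bigr|+\mathbb P(\Omega^c)
\le\{C\varepsilon(p+L+\log(1+\tau))\}^{2L}\le\{C'\varepsilon(p+L)\}^L .
$$

Replacing $\mathbb Ec_{2k}(\tau)$ by $a_k$ costs $Ce^{-\tau/4}$, by (2.5). Dropping the terms with $L\le k<2L$ costs $\{C\varepsilon(p+L)\}^L$, by (i).

It remains to compare with $\mathbb E_\varepsilon\varphi$. By Lemma A.1, the Gibbs law gives mass at most $e^{-c/\varepsilon}$ to $\{\|x\|>1/4\}$. Modify its density outside $B(1/2)$ to a smooth positive probability density that is Gaussian near infinity. Let $\tilde X$ be the corresponding stationary Langevin diffusion, driven by the same noise.

On $\Omega\cap\{\|\tilde X_0\|\le1/4\}$ we have $\|X_u\|\le1/8$ and $\|\tilde X_u-X_u\|\le e^{-u/2}/4$. In particular, $\tilde X$ does not reach the modified region before time $\tau$. Therefore

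$$
|\mathbb E_\varepsilon\varphi-\mathbb E[\varphi(X_\tau);\Omega]|\le\mathbb P(\Omega^c)+Ce^{-c/\varepsilon}.
$$

Finally, $e^{-c/\varepsilon}\le(L\varepsilon/c)^L$. ∎

**Remark 2.1.** Only the comparison with $\mathbb E_\varepsilon\varphi$ used that $z$ is real. For $p\le L=\lfloor cn\rfloor$ and $z=in^{-1/2}$, the sum $\sum_{k<L}a_k(-1/n)^k$ equals $\mathbb E[\varphi(X_\tau);\Omega]$ up to $e^{-c'n}$. So the series at temperature $-1$ is an average over a Langevin dynamics with imaginary noise. This representation involves only $\nabla f$.

### 2.3 Integrating out the nuisance parameter

Let $\upsilon=(\theta,\eta)\in\mathbb C^q\times\mathbb C^d$ and $\|\upsilon\|=|\theta|\vee\|\eta\|$. Our smoothness condition is as follows.

> **$(\mathcal A)$** The function $\Lambda$ is holomorphic on $B(r_0)$, is real for real arguments, and satisfies $\|\nabla\Lambda\|\le K$ there. Moreover $\Lambda(0)=0$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$.

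The normalization is obtained by centering at a reference point, applying the one-point orthogonalization used by Spokoiny (2023), and standardizing each block.

From now on, all constants and radii depend only on $q,K,r_0$. We choose small constants $r_1,r_2,r_*,h,c_0$ in this order, and assume

$$
p\le N:=\lfloor c_0n\rfloor . \tag{2.6}
$$

We shall apply Theorem 2.1 several times in succession, so we need a class of functions that it preserves.

- A function of $(\varepsilon,\theta,x)$ is *tame* if it is holomorphic and bounded by a constant on $\{|N\varepsilon|,|\theta|,\|x\|<r\}$ for some constant $r>0$.
- A potential $V(\varepsilon,\theta,x)$, real for real arguments, is *regular with slope* $\lambda\in\{\frac12,1,2\}$ if its gradient in $(\theta,x)$ is tame and vanishes at the origin, and $\nabla_x^2V=\lambda I$ at the origin.

For such $V$ and a tame $\varphi$, put

$$
\langle\varphi\rangle_V^\pm(\varepsilon,\theta,y)=\sum_{k=0}^N(\pm\varepsilon/\lambda)^k\,a_k\bigl[\lambda^{-1}\{V(\varepsilon,\theta,\cdot)-\langle y,\cdot\rangle\};\varphi(\varepsilon,\theta,\cdot)\bigr].
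$$

**Lemma 2.2.** *(a) The functions $\langle\varphi\rangle^\pm_V$ are tame.*

*(b) For real arguments with $0<N\varepsilon<r_2$ and $|\theta|,\|y\|<r_2$, the value $\langle\varphi\rangle^+_V$ is within $C2^{-N}$ of the mean of $\varphi$ under the density proportional to $e^{(\langle y,x\rangle-V)/\varepsilon}$ on $\{\|x\|<r_1\}$.*

*(c) The pair $(\langle-\nabla_\theta V\rangle_V^\pm,\langle x\rangle_V^\pm)$ is the gradient in $(\theta,y)$ of a regular potential $\mathcal T^\pm V$ with slope $1/\lambda$.*

*Proof.* By Cauchy's inequalities, $\nabla_xV$ and $\nabla_x^2V$ are Lipschitz in $(N\varepsilon,\theta,x)$ near the origin. Hence the conditions on the potential in (2.1) hold on $B(r_1)$ once $r_1$, and then $r_2$, are small. By Theorem 2.1, the $k$th term of the sum is at most $C(CN|\varepsilon|)^k$, and the remainder in (b) is at most $C(CN\varepsilon)^{N+1}$. This proves (a) and (b).

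For real arguments and any temperature $\varepsilon'>0$, the means of $(-\nabla_\theta V,x)$ form the gradient of $\varepsilon'\log\int e^{(\langle y,x\rangle-V)/\varepsilon'}dx$. So each Laplace coefficient of this pair is a gradient. This extends to complex arguments by holomorphy. At $\varepsilon=0$ the potential $\mathcal T^\pm V$ is the Legendre transform of $V$ in $x$, up to a constant. This gives the required values at the origin. ∎

Now let

$$
\mathcal L(\theta,\eta)=n\{\langle\theta,T\rangle+\langle\eta,S\rangle-\Lambda(\theta,\eta)\}.
$$

A general log-posterior centered at its mode is the case $T=0$, $S=0$. For $0\le L\le N$ define

$$
M_L(\varepsilon,\theta,s)=\sum_{k=0}^L\varepsilon^k a_k[\Lambda(\theta,\cdot)-\langle s,\cdot\rangle;\nabla_\theta\Lambda(\theta,\cdot)],
\qquad
\nabla\ell_t(\theta)=n\{T-M_L(t/n,\theta,S)\}. \tag{2.7}
$$

This defines $\ell_t$ up to a constant. It is the series (1.1) cut after $t^L$. It is computed from derivatives of $\mathcal L$ at $(\theta,\hat\eta_\theta)$, so it involves neither the norm nor the reference point.

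Write $M=M_N$ and $\Delta_L=\{C(p+L+1)/n\}^{L+1}$. On $\{|N\varepsilon|,|\theta|,\|s\|<r_2\}$, tameness and Theorem 2.1(i) give

$$
|\nabla_\theta M_L-I|\le\tfrac12,\qquad |\nabla_\theta^2M_L|\le C . \tag{2.8}
$$

At $\varepsilon=\pm1/n$ they also give

$$
|M_L-M|+|\nabla_\theta M_L-\nabla_\theta M|\le C\Delta_L . \tag{2.9}
$$

**Corollary 2.3.** *Assume $(\mathcal A)$, (2.6) and $\|S\|<r_2$. Restrict the posterior $e^{\mathcal L}$ to $\{|\theta|<r_2,\ \|\eta\|<r_1\}$. Its $\theta$-marginal is within $C\sqrt n\,\Delta_L$, in total variation, of the density proportional to $e^{\ell_1}$ on $\{|\theta|<r_2\}$. For $L=N$ the error is at most $Ce^{-cn}$.*

*Proof.* By Theorem 2.1(ii), the gradients of the two log-densities differ by at most $Cn\Delta_L$. By (2.8), $\ell_1$ is $n/2$-strongly concave. Apply the logarithmic Sobolev inequality and then Pinsker's inequality. ∎

**Example 2.1 (error in operator).** Consider the posterior $e^{-nf}$ with

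$$
2f(x,A)=|y-Ax|^2+\|A-\hat A\|_{\rm Fr}^2+|Gx|^2,\qquad x\in\mathbb R^p,\quad A\in\mathbb R^{p\times p}.
$$

The target consists of $q$ coordinates of $x$. Suppose that $y,\hat A,G$ and the mode are bounded in the Euclidean and spectral norms. Suppose also that the Hessian $H$ at the mode satisfies $H\ge cI$.

Use the norm $|x|\vee\|A\|_{\rm op}$. The gradient of $f$ is bounded on bounded sets in this norm, and direct differentiation gives $|(H-I)u|\le C\|u\|$. Each of $H^{\pm1/2}-I$ is a bounded function of $H$ times $H-I$. Hence $H^{\pm1/2}$ are bounded in this norm, and $(\mathcal A)$ holds after standardization. So Corollary 2.3 applies for $p\le cn$, although the Laplace effective dimension is of order $p^2$.

## 3 Exponential families at temperature $-1$

### 3.1 Setup and conditions

Let the data have density $\exp\{n\langle\upsilon,X_n\rangle-n\Lambda(\upsilon)\}$ with respect to $\mathbb P_0$, where $X_n=(T,S)$. Its mean is $\mu=\nabla\Lambda(\upsilon)$. Besides $(\mathcal A)$ we assume the following.

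> **$(\mathcal C)$** For every integer $m\ge p$ there is such a family with the same $\Lambda$, sample size $m$ and statistic $X_m=(T_m,S_m)$. For real $\upsilon\in B(r_0)$ and $j\ge1$,
>
> $$(\mathbb E_\upsilon\|X_m-\mu\|^j)^{1/j}\le K\Bigl\{\sqrt{\frac{p+j}m}+\frac{p+j}m\Bigr\}.$$

For i.i.d. data, $X_m$ is the mean of $m$ sufficient statistics.

Fix a real $\upsilon=(\theta,\eta)\in B(r_*)$. Let $\mathcal G_m=\{\|X_m-\mu\|\le r_*\}$ and $\mathcal G=\mathcal G_n$. Put $m_0=\lfloor n/2000\rfloor$. If $c_0$ is small, then $m_0\ge2N$ and

$$
\mathbb E_\upsilon\|X_m-\mu\|^j\le(r_*/2)^j\qquad\text{for } m\ge m_0,\ j\le2N+1 . \tag{3.1}
$$

In particular $\mathbb P_\upsilon(\mathcal G^c)\le2^{-2N}$. On $\mathcal G$ we have $\|X_n\|\le3r_*$. The statistics below may be defined arbitrarily when $\|X_n\|>3r_*$.

### 3.2 From fixed to proportional dimension

The next lemma says that an identity which holds to high order as $m\to\infty$ already holds, with exponential accuracy, at $m=n$. The constant in its hypothesis may depend on the dimension in any way.

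**Lemma 3.1.** *Let $G(\varepsilon,x)$ be holomorphic and bounded by $1$ for $|\varepsilon|<2/m_0$ and $\|x-\mu\|<2r_*$. Suppose that*

$$
\mathbb E_\upsilon[G(1/m,X_m);\mathcal G_m]=O(m^{-N-1})
$$

*as $m\to\infty$, with everything else fixed. Then $|\mathbb E_\upsilon[G(1/n,X_n);\mathcal G]|\le C2^{-N}$.*

*Proof.* Expand $G=\sum\varepsilon^kG_{kj}(x-\mu)$, with $G_{kj}$ homogeneous of degree $j$. Cauchy's inequality gives

$$
|G_{kj}(y)|\le(m_0/2)^k\,\{\|y\|/(2r_*)\}^j .
$$

Let $\tilde G$ keep the terms with $k\le N$ and $j\le2N+1$, and put $Q(m)=\mathbb E_\upsilon\tilde G(1/m,X_m)$.

The $j$th cumulant of $X_m$ is $m^{1-j}\nabla^j\Lambda(\upsilon)$. Hence $Q$ is a polynomial in $1/m$ of degree at most $3N$. The hypothesis and $(\mathcal C)$ give $Q(m)=O(m^{-N-1})$. So $m^{3N}Q(m)$ is a polynomial in $m$ of degree at most $2N$. By (3.1), $|Q(m)|\le4$ for all integers $m\ge m_0$.

Interpolate this polynomial at the points $m_0+i\delta$, $0\le i\le2N$, where $\delta=\lfloor m_0/(2N)\rfloor\ge m_0/(4N)$. At the point $n$, the moduli of the Lagrange basis polynomials sum to at most

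$$
(2n/\delta)^{2N}/(2N)!\le(4en/m_0)^{2N}.
$$

Therefore

$$
|Q(n)|\le4(2m_0/n)^{3N}(4en/m_0)^{2N}=4(128e^2m_0/n)^N\le4\cdot2^{-N}.
$$

At $\varepsilon=1/n$ we have $|G-\tilde G|\le C2^{-N}$ on $\mathcal G$. Off $\mathcal G$ we have $|\tilde G|\le4(\|X_n-\mu\|/r_*)^{2N+1}$, and (3.1) completes the proof. ∎

### 3.3 Wilks' theorem

Let $\ell=\ell_{-1}$ be given by (2.7), and let $\hat\theta$ maximize it over $\{|\theta|<r_2\}$.

**Theorem 3.2.** *Assume $(\mathcal A)$, $(\mathcal C)$ and (2.6). For every real $\upsilon=(\theta,\eta)\in B(r_*)$ and every order $0\le L\le N$,*

$$
\sup_x\bigl|\mathbb P_\upsilon\{2\ell(\hat\theta)-2\ell(\theta)\le x\}-\mathbb P(\chi^2_q\le x)\bigr|\le\frac C{\sqrt n}+C\sqrt n\,\Delta_L . \tag{3.2}
$$

*For $L=N$, put $J=-\nabla^2\ell(\theta)/n$ and $\mathcal I_n(\upsilon)=\mathbb E_\upsilon[J\mid\mathcal G]$. Then*

$$
|\mathbb E_\upsilon[\nabla\ell(\theta);\mathcal G]|\le Ce^{-cn},\qquad
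\mathbb E_\upsilon[|J-\mathcal I_n|^2\mid\mathcal G]\le\frac Cn,\qquad
|\mathcal I_n-\mathcal I_{\rm eff}|\le\frac{Cp}n, \tag{3.3}
$$

*where $\mathcal I_{\rm eff}=\Lambda_{\theta\theta}-\Lambda_{\theta\eta}\Lambda_{\eta\eta}^{-1}\Lambda_{\eta\theta}$ is the efficient Fisher information. Moreover, $(n\mathcal I_n)^{1/2}(\hat\theta-\theta)$ converges in law to $\mathcal N(0,I_q)$, uniformly over these parameters and models.*

*Proof.* We first take $L=N$.

*Step 1: the score.* The function $T-M(-\varepsilon,\theta,S)$ is bounded on the domain of Lemma 3.1. It satisfies the hypothesis of that lemma by Lemma B.1(a). This proves the first bound in (3.3).

*Step 2: normal approximation.* On $\mathcal G$, put

$$
U=T-M(-1/n,\theta,S),\qquad W=\sqrt n\,J^{-1/2}U,
$$

and let $W=0$ otherwise. For $\xi\in\mathbb C^q$ with $|\xi|\le c_1\sqrt n$, define

$$
w(\varepsilon,S)=i\sqrt n\,\{\nabla_\theta M(-\varepsilon,\theta,S)\}^{-1/2}\xi .
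$$

The inverse square root is holomorphic by (2.8). Suppressing the arguments $-\varepsilon$ and $S$ of $M$, set

$$
G=\exp\langle w,T-M(\theta)\rangle-\exp\int_0^1\langle w,M(\theta+v\varepsilon w)-M(\theta)\rangle\,dv .
$$

On the domain of Lemma 3.1 we have $|\varepsilon w|\le Cc_1$ and $|G|\le2e^{Cc_1n}$. Choose $c_1$ so small that $G$ is well defined and $|G|\le2\cdot2^{N/2}$. Lemma B.1(b) verifies the hypothesis of Lemma 3.1, with $n$ and $\xi$ held fixed.

At $\varepsilon=1/n$, the second exponent is $-\langle\xi,\xi\rangle/2+O(|\xi|^3/\sqrt n)$, by (2.8). Hence, for $|\operatorname{Im}\xi|\le1$,

$$
\bigl|\mathbb E_\upsilon e^{i\langle\xi,W\rangle}-e^{-\langle\xi,\xi\rangle/2}\bigr|\le Cn^{-1/2}e^{-|\xi|^2/4}+C2^{-N/2}.
$$

By Cauchy's inequality, derivatives of order at most $q+1$ obey a bound of the same kind for real $\xi$.

We use the smoothing inequality of Bhattacharya and Ranga Rao (1976, Sections 3, 10 and 11). Let $D$ be the difference between the characteristic functions of a law and of $\mathcal N(0,I_q)$. For $\rho\ge1$, their distance over convex sets is at most

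$$
C_q\Bigl\{\rho^{-1}+\max_{|\alpha|\le q+1}\int_{|\xi|\le\rho}|\partial^\alpha D|\,d\xi\Bigr\}.
$$

Taking $\rho=c_1\sqrt n/2$ gives

$$
\sup_{E\ \rm convex}|\mathbb P_\upsilon(W\in E)-\mathcal N(0,I_q)(E)|\le Cn^{-1/2}. \tag{3.4}
$$

*Step 3: the likelihood ratio.* On $\mathcal G$ we have $|U|\le Cr_*$. By (2.8), the maximizer $\hat\theta$ exists, $|\hat\theta-\theta|\le2|U|$, and

$$
(nJ)^{1/2}(\hat\theta-\theta)=W+O(|W|^2/\sqrt n),\qquad
\sqrt{2\ell(\hat\theta)-2\ell(\theta)}=|W|+O(|W|^2/\sqrt n). \tag{3.5}
$$

The square root is also comparable to $|W|$. So the event that it is at most $x$ lies between the events $\{|W|\le x\mp Cx^2/\sqrt n\}$. Apply (3.4) for $x\le c\sqrt n$, and monotonicity for larger $x$. This gives (3.2) for $L=N$.

For a smaller order $L$, (3.5) holds for the corresponding statistic $W_L$. By (2.9), $|W_L-W|\le C\sqrt n\,\Delta_L$ on $\mathcal G$. This gives (3.2) in general.

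*Step 4: the information.* Let $\Psi=\mathcal T^-\Lambda$, and let $\varphi$ be tame. By Lemma B.1(c), Lemma 3.1 applies to

$$
\varphi(\varepsilon,\theta,S)-\langle\varphi\rangle_\Psi^+(\varepsilon,\theta,\eta).
$$

Combine this with Lemma 2.2(b). Up to $C2^{-N}$, the mean of $\varphi(1/n,\theta,S)$ on $\mathcal G$ equals its mean under the density proportional to

$$
\exp\{n\langle\eta,s\rangle-n\Psi(1/n,\theta,s)\},\qquad \|s\|<r_1 .
$$

This density is $n/2$-strongly log-concave. The entries of $J$ are $C$-Lipschitz in $s$ for $\|\cdot\|$, and hence for $|\cdot|$. Take for $\varphi$ these entries and their squares. The Poincaré inequality then gives the second bound in (3.3).

The terms with $k\ge1$ contribute $O(p/n)$ to $J$. The term $k=0$ equals $\mathcal I_{\rm eff}$ when $S$ is replaced by its mean. A second order Taylor expansion in $S$ and $(\mathcal C)$ give the third bound. The last assertion follows from (3.3)–(3.5). ∎

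### 3.4 A matching prior and the efficiency bound

In this subsection $L=N$ and $\hat J=-\nabla^2\ell(\hat\theta)/n$.

**Theorem 3.3.** *Under the conditions of Theorem 3.2 there is a prior on $\{|\theta|<r_2,\ \|\eta\|<r_1\}$, not depending on the data, with the following property. Whenever $\|X_n\|\le3r_*$, the marginal posterior density of $\theta$ equals*

$$
\{1+O(e^{-cn})\}\;e^{\ell(\theta)}\Big/\int_{|\theta'|<r_2}e^{\ell(\theta')}d\theta' .
$$

*It is then within $Cn^{-1/2}$ of $\mathcal N(\hat\theta,(n\hat J)^{-1})$ in total variation. Credible ellipsoids with center $\hat\theta$ and shape $\hat J$ have coverage error $O(n^{-1/2})$, uniformly over real $\upsilon\in B(r_*)$.*

*Proof.* Recall that $\Psi=\mathcal T^-\Lambda$, so that $\nabla_\theta\Psi=-M(-\varepsilon,\cdot,\cdot)$. The potential $\Psi-\langle s,s\rangle/4$ is regular with slope $1/2$. Put

$$
V=\mathcal T^-\bigl(\Psi-\langle s,s\rangle/4\bigr),\qquad
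\pi(\theta,\eta)=\exp\{n\Lambda(\theta,\eta)-nV(1/n,\theta,\eta)\}.
$$

Then $V$ has slope $2$ and $V-\Lambda$ has slope $1$. Take the prior density proportional to $\pi$. The marginal posterior is proportional to

$$
\mathsf m(\theta)=\int_{\|\eta\|<r_1}\exp\bigl[n\{\langle\theta,T\rangle+\langle\eta,S\rangle-V(1/n,\theta,\eta)\}\bigr]\,d\eta .
$$

By Lemma 2.2(b),

$$
\nabla\log\mathsf m(\theta)=n\{T+\nabla_\theta\mathcal T^+V(1/n,\theta,S)\}+O(n2^{-N}).
$$

The function $\nabla_\theta(\mathcal T^+V-\Psi)$ is tame. By Lemma B.2 it vanishes to order $N+1$ at $\varepsilon=0$. The Schwarz lemma bounds it at $\varepsilon=1/n$ by $C(CN/n)^{N+1}\le C2^{-N}$. Thus

$$
\nabla\log\mathsf m(\theta)=\nabla\ell(\theta)+O(n2^{-N}). \tag{3.6}
$$

This proves the first claim. The Gaussian approximation is Laplace's method in the fixed dimension $q$, using (2.8). The coverage statement follows from (3.4), (3.5) and $|\hat J-J|\le C|W|/\sqrt n$. ∎

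The same construction gives a least favorable prior.

**Theorem 3.4.** *Consider any sequence of models satisfying $(\mathcal A)$, $(\mathcal C)$ and (2.6), with fixed $q,K,r_0$. Let $\omega$ be bounded, continuous and nondecreasing on $[0,\infty)$. Then*

$$
\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\upsilon}\ \mathbb E_\upsilon\,\omega\bigl(|\{n\mathcal I_n(\upsilon)\}^{1/2}(\tilde\theta-\theta)|\bigr)=\mathbb E\,\omega(|\gamma_q|).
$$

*Here $\gamma_q\sim\mathcal N(0,I_q)$, the infimum is over all estimators, and the supremum is over real $\upsilon\in B(r_*)$. The estimator $\hat\theta$ attains the limit.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, restrict the prior of Theorem 3.3 to $|\theta|\le h$.

Given $\theta$, the mode of $\pi(\theta,\cdot)$ has norm at most $C(h+c_0)$. For small $h$ and $c_0$, Lemma A.1 shows that $\|\eta\|<r_*$ with conditional prior probability at least $1-e^{-cn}$.

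We next show that $\theta$ is almost uniform under the prior. Its density is proportional to $\int\pi(\theta,\eta)\,d\eta=\mathbb E_0\,\mathsf m(\theta)$. The logarithmic gradient of this function is the mean of $\nabla\log\mathsf m(\theta)$ under the joint law of $\eta$ and the data, given $\theta$.

On $\{\|\eta\|<r_*\}\cap\mathcal G$, the contribution to this mean is $O(e^{-cn})$, by (3.6) and (3.3). The complement has exponentially small probability. There we use $|\nabla\log\mathsf m|\le n(|T|+C)$ and the Cauchy–Schwarz inequality. So the prior density of $\theta$ is constant up to a factor $1+O(e^{-cn})$.

It follows that $|\hat\theta|\le h-n^{-1/3}$ with probability tending to one. On this event the restriction to $|\theta|\le h$ has a negligible effect, and the posterior of $(n\hat J)^{1/2}(\theta-\hat\theta)$ is within $o(1)$ of $\mathcal N(0,I_q)$.

By Anderson's inequality, $\mathbb E\omega(|\gamma_q-a|)\ge\mathbb E\omega(|\gamma_q|)$ for every $a$. Hence every estimator has Bayes risk at least $\mathbb E\omega(|\gamma_q|)-o(1)$ for the loss normalized by $\hat J$.

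Finally, $\hat J-\mathcal I_n(\upsilon)\to0$ in probability by (3.3) and (3.5), and both matrices are at least $I/2$. Also $\sup_x|\omega(\lambda x)-\omega(x)|\to0$ as $\lambda\to1$. So $\hat J$ can be replaced by $\mathcal I_n(\upsilon)$. ∎

### 3.5 Examples

**Example 3.1 (sub-exponential statistics).** For the Euclidean norm, the moment bound in $(\mathcal C)$ follows from $(\mathcal A)$, with $p=d$ and a smaller $r_0$. Indeed, for $|u|\le c$,

$$
\mathbb E_\upsilon e^{m\langle u,X_m-\mu\rangle}\le e^{Cm|u|^2}.
$$

Chernoff's bound and a union bound over a $\frac12$-net of the sphere give the claim.

Now let the data be i.i.d. Suppose that, at the reference point, the standardized sufficient statistic $Y$ satisfies $\mathbb Ee^{|\langle u,Y\rangle|/K}\le2$ for all real unit vectors $u$. Then $|\mathbb Ee^{\langle\upsilon,Y\rangle}-1|\le1/2$ for complex $|\upsilon|\le c/K$, which gives $(\mathcal A)$. So Theorems 3.2–3.4 apply to every such family with at most $cn$ parameters.

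**Example 3.2 (Gaussian graphical models).** Let $Z_1,\dots,Z_n\in\mathbb R^p$ be i.i.d. centered Gaussian vectors with precision matrix $I-\sqrt2\,\upsilon$. Split the variables into a fixed number of groups, and require prescribed off-diagonal blocks of $\upsilon$ to vanish. The projector $P$ that deletes these blocks is bounded in the spectral norm, and

$$
X_n=\frac1{\sqrt2}P\Bigl(\frac1n\sum_iZ_iZ_i^\top-I\Bigr),\qquad
\nabla\Lambda(\upsilon)=\frac1{\sqrt2}P\{(I-\sqrt2\,\upsilon)^{-1}-I\}.
$$

Let the target consist of $q$ free entries of $\upsilon$. Condition $(\mathcal A)$ holds for the spectral norm. Condition $(\mathcal C)$ is the standard bound for sample covariance matrices (Vershynin, 2018, Theorem 4.6.1).

The results therefore hold for $p\le cn$ and all precision matrices in the model within a small fixed spectral distance of $I$. There are order $p^2$ nuisance parameters. The graph need not be decomposable: four groups joined in a cycle are allowed.

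**Example 3.3 (variance in regression).** Let $Y\sim\mathcal N(\Phi\beta,\sigma^2I_n)$ with $\Phi^\top\Phi=nI_d$. Put

$$
\sigma^{-2}=1-\sqrt2\,\theta,\qquad \eta=\beta/\sigma^2,\qquad T=\frac{|Y|^2/n-1}{\sqrt2},\qquad S=\frac{\Phi^\top Y}n .
$$

Then $\Lambda=\sigma^2|\eta|^2/2+\log\sigma-\theta/\sqrt2$, and both conditions hold with $p=d$. The series terminates:

$$
M(\varepsilon,\theta,s)=\{|s|^2+(1+\varepsilon d)\sigma^2-1\}/\sqrt2 .
$$

So $\ell_t$ is maximized at $\sigma^2=\mathrm{RSS}/(n+td)$, and $t=-1$ gives the unbiased estimator. Also $\mathcal I_n=(1-d/n)\,\mathcal I_{\rm eff}$. Thus the last bound in (3.3) has the right order, and the Cramér–Rao bound is not attainable here when $d\asymp n$.

### 3.6 Critical dimension

By (3.2), truncation at a fixed order $L$ gives valid inference when $p\ll n^{1-1/(2L+2)}$. This is $n^{1/2}$ for the profile likelihood, and $n^{3/4}$ after the log-determinant correction. For small $c_0$, any order between $\log n$ and $N$ gives error $O(n^{-1/2})$ throughout the range (2.6).

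This range is optimal up to the constant. Take $d=n$ in Example 3.3, let $\sigma^2=1-\delta$, and draw $\beta$ from $\mathcal N(0,\delta I/n)$. Then $Y\sim\mathcal N(0,I_n)$, exactly as at $\upsilon=0$. For small fixed $\delta$, the parameter lies in any prescribed ball around the origin with probability tending to one. So no estimator of $\theta$ is uniformly consistent on such a ball.

The results are local, on a ball of fixed radius, and we have not optimized $c_0$. Condition $(\mathcal A)$ is stronger than the third derivative condition of Spokoiny (2023). We do not claim it for logistic regression with a Gaussian design. Section 3 requires a target that is linear in the natural parameter, so it does not cover the curved model of Example 2.1.

## Appendix A. Concentration in a general norm

**Lemma A.1.** *In the setting of Theorem 2.1(ii), let $X$ have the Gibbs law and let $x^*$ minimize $f$. If $\varepsilon p\le c$, then for $u\ge0$,*

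$$
\mathbb P_\varepsilon\bigl(\|X-x^*\|\ge C\sqrt{\varepsilon p}+u\bigr)\le e^{-u^2/(4\varepsilon)} .
$$

*Proof.* Use the normalization in the proof of Theorem 2.1. The spectral radius of a matrix is at most any of its operator norms, so $\nabla^2f\ge I/2$ at real points.

Hargé (2004) proved that if a law has a log-concave density with respect to a Gaussian law, then after centering both it gives a smaller or equal mean to every convex function. Hence

$$
\mathbb E\|X-\mathbb EX\|\le K\sqrt{2\varepsilon p}.
$$

Suppose that $\|\mathbb EX\|\le1/4$. Markov's inequality then gives $\mathbb P(\|X\|>1/2)\le C\sqrt{\varepsilon p}$. Let $\chi$ be a $4$-Lipschitz function of $\|x\|$ that equals $1$ on $B(1/2)$ and $0$ outside $B(3/4)$. Integration by parts gives $\mathbb E[\chi\nabla f]=\varepsilon\,\mathbb E\nabla\chi$, so $\|\mathbb E\nabla f(X)\|\le C\sqrt{\varepsilon p}$. Since $\|\nabla f(x)-x\|\le\|x\|/2$, we obtain

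$$
\|\mathbb EX\|\le C\sqrt{\varepsilon p}+\tfrac12\|\mathbb EX\| .
$$

Thus $\|\mathbb EX\|\le1/4$ implies $\|\mathbb EX\|\le2C\sqrt{\varepsilon p}\le1/8$. The mean is continuous in $\varepsilon$ and tends to $0$ with $\varepsilon$. So the stronger bound holds whenever $\varepsilon p\le c$. Gaussian concentration for the $1$-Lipschitz function $\|\cdot\|$ completes the proof. ∎

## Appendix B. Identities in fixed dimension

In this appendix $d,n,N$ are fixed, $\varepsilon=1/m$ and $m\to\infty$. Write $A\simeq A'$ if $\mathbb E_\upsilon[A-A';\mathcal G_m]=O(\varepsilon^{N+1})$. Abbreviate $M(\theta')=M(-\varepsilon,\theta',S_m)$ and $\Psi=\mathcal T^-\Lambda$.

**Lemma B.1.** *Let $w=w(\varepsilon,S_m)$ be bounded and holomorphic on the domain of Lemma 3.1, and let $\varphi$ be tame. Then:*

*(a) $T_m\simeq M(\theta)$.*

*(b) $\exp\langle w,T_m-M(\theta)\rangle\simeq\exp\int_0^1\langle w,M(\theta+v\varepsilon w)-M(\theta)\rangle\,dv$.*

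*(c) $\varphi(\varepsilon,\theta,S_m)\simeq\langle\varphi\rangle^+_\Psi(\varepsilon,\theta,\eta)$.*

*Proof.* Taylor expansion at $\mu$ gives each expectation an asymptotic series in $\varepsilon$. Its coefficients depend continuously on finitely many derivatives of $\Lambda$ at $\upsilon$. It therefore suffices to treat $\Lambda+\kappa\langle\upsilon,\upsilon\rangle/2$ and let $\kappa\downarrow0$. This modification adds an independent Gaussian vector to $X_m$. We keep the notation $\Lambda$ for the modified function.

By Fourier inversion, the measure $\mathbb E_0[e^{m\langle\theta,T_m\rangle};S_m\in ds]$ now has the density

$$
Z_m(\theta,s)=\Bigl(\frac m{2\pi}\Bigr)^d\int\exp\bigl[m\{\Lambda(\theta,\hat\eta+iy)-\langle s,\hat\eta+iy\rangle\}\bigr]\,dy .
$$

Here $\hat\eta$ solves $\nabla_\eta\Lambda(\theta,\hat\eta)=s$, and $e^{m\Lambda}$ is read as a Laplace transform for large $y$. The factor $e^{-m\kappa|y|^2/2}$ makes the integral outside any neighborhood of $y=0$ exponentially small. Laplace's method therefore applies, locally uniformly in $(\theta,s)$ and with all derivatives.

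If $f$ has its critical point at $0$, scaling gives

$$
a_k[z^{-2}f(z\,\cdot);\varphi(z\,\cdot)]=z^{2k}a_k[f;\varphi]\qquad\text{for } z>0.
$$

Both sides are polynomials in $z$, so the identity also holds at $z=i$. Thus ratios of the Fourier integrals above have the Laplace series with $-\varepsilon$ in place of $\varepsilon$. In particular,

$$
-\varepsilon\nabla_{\theta,s}\log Z_m=\nabla_{\theta,s}\Psi+O(\varepsilon^{N+1}). \tag{B.1}
$$

The conditional mean of $T_m$ given $S_m=s$ is $\varepsilon\nabla_\theta\log Z_m$. This proves (a). Next,

$$
\mathbb E_\upsilon[e^{\langle w,T_m\rangle}\mid S_m=s]=\frac{Z_m(\theta+\varepsilon w,s)}{Z_m(\theta,s)}=\exp\int_0^1\langle w,M(\theta+v\varepsilon w)\rangle\,dv+O(\varepsilon^{N+1}).
$$

For real $w$, the second equality follows from (B.1). Both sides have expansions in $\varepsilon$ that are locally uniform in complex $w$, with coefficients entire in $w$. So it holds for complex $w$ as well, which proves (b).

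Finally, the density of $S_m$ is proportional to $e^{m\langle\eta,s\rangle}Z_m(\theta,s)$. Laplace's method in $s$ and (B.1) give (c). In all three cases, values of $X_m$ outside a fixed neighborhood of $\mu$ contribute an exponentially small amount. ∎

**Lemma B.2.** *If $V$ is regular, the gradients of $\mathcal T^+\mathcal T^-V$ and $V$ agree modulo $\varepsilon^{N+1}$.*

*Proof.* Let $F_\varepsilon V$ be the formal Laplace series of

$$
\varepsilon\log\Bigl\{(2\pi\varepsilon)^{-d/2}\int e^{(\langle x,y\rangle-V)/\varepsilon}\,dx\Bigr\}.
$$

Modulo $\varepsilon^{N+1}$ and functions of $\varepsilon$ alone, $\mathcal T^\pm V$ equals $F_{\pm\varepsilon}V$. By holomorphy, it suffices to prove $F_\varepsilon F_{-\varepsilon}V=V$ near each real point, for fixed real $\theta$.

An affine change of $x$ and the subtraction of an affine function do not affect this identity. We may therefore assume that $V=\langle x,x\rangle/2+R$. Here all terms of $R$ have degree at least $3$, when $x$ has degree $1$ and $\varepsilon$ has degree $2$.

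Write $F_{-\varepsilon}V=\langle y,y\rangle/2-R'$ and $F_\varepsilon F_{-\varepsilon}V=\langle x,x\rangle/2+R''$. Let $\nabla\cdot\nabla$ denote the Laplacian. Completing the square gives the identities of graded formal series

$$
e^{R'/\varepsilon}=e^{-\varepsilon\nabla\cdot\nabla/2}\,e^{R/\varepsilon},\qquad
e^{R''/\varepsilon}=e^{\varepsilon\nabla\cdot\nabla/2}\,e^{R'/\varepsilon}.
$$

Hence $R''=R$. ∎
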